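\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calR}{\mathcal{R}_\alpha}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\deferred}{\noindent\emph{Proof.} Deferred to
  Appendix~\ref{app:proofs}.\par\medskip}

\title{Scaling-Score Conformal Prediction Without Cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

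\begin{document}
\maketitle

\begin{abstract}
Joint prediction regions for several targets must account for the scale of
each target. The scaling-score method of Rousseau and Messoudi learns these
scales from the calibration set and returns three valid regions: an exact
conformal set, a staircase and an outer rectangle. The original analysis
reaches the staircase through a partition of the error space into $3^d$ cells.
We give a self-contained proof that the regions are valid and nested, in which
one chain of inequalities replaces the cells and the four results about them.
The proof allows ties and zero residuals, so it also removes the original
positivity assumptions, and it yields the smallest rectangle around the exact
set in closed form. The simplification is in the deterministic part of the
argument. For the coverage of the exact set taken alone we use the classical
counting proof, which we have not been able to shorten.
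\end{abstract}

\begin{quote}\small
\textbf{Keywords:} conformal prediction, multi-target regression, order
statistics, monotonicity
\end{quote}

%% ==========================================================================
\section{Introduction}
\label{sec:intro}
%% ==========================================================================

A regression model with $d$ outputs usually makes errors of very different
sizes on different outputs. A useful joint prediction region therefore needs
an estimate of $d$ scales. Conformal prediction \citep{vovk2005} allows these
scales to be estimated from the calibration data without losing finite-sample
coverage, provided the test point enters the estimate on the same footing as
every other point. The price is that the region is only defined implicitly.

\citet{rousseau2026} use a coordinate-wise order statistic as the scale. Their
Theorem~3 says that the resulting region $\calR$ has coverage at least
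$1-\alpha$. Their Propositions~9--12 show that $\calR$ is downward-closed,
contains an explicit rectangle, and lies in an explicit staircase and an
explicit outer rectangle. The last two inclusions carry the guarantee over to
the regions that are actually computed. To obtain the staircase, they split
$\R_+^d$ into $3^d$ cells, compute the scores on each cell, describe $\calR$
on two kinds of cell, and compare the thresholds of neighbouring cells.

We show that the guarantees need none of this case analysis. Let $x$ be a
candidate residual, $b(x)$ the scale vector it induces, and $L$ and $U$ the
smallest and largest values that $b(x)$ can take. Let $b_S$ equal $U$ on the
set $S$ of coordinates where $x$ exceeds $U$, and $L$ elsewhere. Then
\[
  L \preceq b_S \preceq b(x) \preceq U .
\]
Enlarging the scale can only lower a score or a threshold, and every inclusion
follows.

This note does three things. First, it proves Theorem~3 and
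Propositions~9--12 of \citet{rousseau2026} from the definitions, with no cells
and no imported result. Second, it covers tied scores and vanishing scales by
the same argument. Third, it identifies the smallest rectangle containing
$\calR$. One limit should be stated plainly. Our proof of their Theorem~3 by
itself is the standard count, and is not simpler than the best known proof of
conformal validity. What becomes simpler is the proof of the complete result,
that the three regions are valid and nested.

Earlier arguments are discussed in Section~\ref{sec:background}, and the
objects are defined in Section~\ref{sec:setup}. The results are stated in
Section~\ref{sec:method} and compared with the original analysis in
Section~\ref{sec:comparison}. Section~\ref{sec:conclusion} sums up, and
Appendix~\ref{app:proofs} contains all the proofs.

%% ==========================================================================
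\section{Background and Related Work}
\label{sec:background}
%% ==========================================================================

\subsection{Proofs of conformal validity}

The classical proof of validity observes that at most a fraction $\alpha$ of a
pooled sample can be rejected, and that the test point is no more likely to be
rejected than any other \citep{vovk2005,shafer2008}.
\citet[Theorem~3.2]{angelopoulos2024} phrase it with the quantile of the
pooled scores, which a replacement lemma links to the calibration quantile.
Only the easy direction of that lemma is needed; this is well known, and
\citet[Appendix~F.5]{zhang2026} give a recent instance for a fixed score. We
use this one-sided form.

\citet{rousseau2026} argue instead that the rank of the test score is uniform.
This needs a random tie-breaking step, which is routine to add: scaling scores
can tie with positive probability even when the residuals have a density
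(Section~\ref{sec:examples}). The count needs no such step.

\subsection{Explicit bounds on implicit regions}

Enclosing a conformal region between two computable sets is an established
technique. \citet{lei2013} use it for density scores, and \citet{ndiaye2022}
and \citet{razafindrakoto2026} use it with stability bounds. For multi-target
regression, \citet{fan2025} standardise by a pooled mean and standard
deviation. They bound the pooled threshold separately under each of a family
of hypotheses on the location of the test residual, and combine the bounds
into a rectangle.

The closest work is \citet{rousseau2026}, whose proof of the staircase bound
is the only one we know. The score, the four regions and the statements
reproved here are theirs. So is the use of $L\preceq b(x)\preceq U$ for the
inner and outer rectangles, and the derivation of downward-closedness from a
rising test score and a falling threshold. Our main observation is that one
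extra term in their argument for the outer rectangle also gives the staircase.

%% ==========================================================================
\section{Problem Setup and Notation}
\label{sec:setup}
%% ==========================================================================

Let $e_1,\ldots,e_n\in\R_+^d=[0,\infty)^d$ be calibration residuals and let
$e_{n+1}\in\R_+^d$ be the test residual. In regression,
$e_i=|Y_i-\hat f(X_i)|$ coordinate-wise, for a fixed predictor $\hat f$.
Coordinates are written $x^{(k)}$ for $k\in[d]=\{1,\ldots,d\}$, and $\preceq$
is the coordinate-wise order. Fix $\alpha\in(0,1)$ and put
$q=\lceil(1-\alpha)(n+1)\rceil$. Fix also an integer $m$ with $2\le m\le n$.
\citet{rousseau2026} call it $m'$ and obtain it by clipping
$\lceil\gamma(n+1)\rceil$ to this range, for a parameter $\gamma\in(0,1)$.

We write $Q_j$ for the $j$-th smallest entry of a finite list in $[0,\infty]$,
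counted with multiplicity. Since $Q_j\le t$ exactly when at least $j$ entries
are at most $t$,
\begin{equation}\tag{M}\label{eq:M}
  \text{$Q_j$ is non-decreasing in each entry of the list.}
\end{equation}
We set $0/0=0$ and $a/0=\infty$ for $a>0$. The ratio $a/c$ is then
non-decreasing in $a$ and non-increasing in $c$ on all of $[0,\infty)^2$.

\begin{definition}[Score, threshold and exact region]\label{def:exact}
For $x,b\in\R_+^d$, the score, the threshold and the base vector are
\begin{align*}
  \sigma(x;b) &= \max_{k\in[d]} x^{(k)}/b^{(k)},\\
  \lambda(b) &= Q_q\bigl(\sigma(e_1;b),\ldots,\sigma(e_n;b),\infty\bigr),\\
  b^{(k)}(x) &= Q_m\bigl(e_1^{(k)},\ldots,e_n^{(k)},x^{(k)}\bigr),
  \qquad k\in[d].
\end{align*}
The \emph{exact region} is
$\calR=\{x\in\R_+^d:\sigma(x;b(x))\le\lambda(b(x))\}$.
\end{definition}

Let $L_k$ and $U_k$ be the $(m-1)$-th and $m$-th smallest of
$e_1^{(k)},\ldots,e_n^{(k)}$, and put $L=(L_k)_k$ and $U=(U_k)_k$. For
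$S\subseteq[d]$, let $b_S$ have coordinates $U_k$ for $k\in S$ and $L_k$ for
$k\notin S$.

\begin{definition}[Explicit regions]\label{def:explicit}
The \emph{inner rectangle} and the \emph{outer rectangle} are
\[
  \calI=\{x\in\R_+^d:\sigma(x;L)\le\lambda(U)\},\qquad
  \calO=\{x\in\R_+^d:\sigma(x;U)\le\lambda(L)\}.
\]
The \emph{staircase} is $\calT=\bigcup_{S\subseteq[d]}\calT_S$, where
\[
  \calT_S=\bigl\{x\in\R_+^d:\ x^{(k)}/U_k\le\lambda(b_S)\text{ for }k\in S,
  \quad x^{(k)}\le U_k\text{ for }k\notin S\bigr\}.
\]
\end{definition}

In the notation of \citet{rousseau2026}, the thresholds $\lambda(U)$,
$\lambda(L)$ and $\lambda(b_S)$ are $\hat\lambda_{\mathrm{lb}}$,
$\hat\lambda_{\mathrm{ub}}$ and $\hat\lambda_{\bar S,S}$. When all $L_k>0$ and
$q\le n$, as their formulas require, we recover their rectangles
$\calI=\prod_k[0,\hat\lambda_{\mathrm{lb}}L_k]$ and
$\calO=\prod_k[0,\hat\lambda_{\mathrm{ub}}U_k]$, and $\calT$ is the staircase
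of their Proposition~11.\footnote{Their Algorithm~3, as printed, leaves the
coordinates outside $S$ out of the scores. We follow the proposition, which
includes them.}

%% ==========================================================================
\section{The Cell-Free Argument}
\label{sec:method}
%% ==========================================================================

Probability enters once, in the coverage of $\calR$
(Section~\ref{sec:validity}). The remaining steps hold for every calibration
set: we order the base vectors (Section~\ref{sec:chain}), read off the
inclusions (Section~\ref{sec:nested}), and describe the shape of $\calR$
(Section~\ref{sec:structure}).

\subsection{Coverage of the exact region}
\label{sec:validity}

The $q$-th smallest of all $n+1$ scores does not depend on which residual is
the test residual. At least $q$ scores lie at or below it, and the threshold
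that defines $\calR$ is no smaller. This gives Theorem~3 of
\citet{rousseau2026}.

\begin{theorem}[Validity]\label{thm:validity}
For exchangeable $e_1,\ldots,e_{n+1}$,
\[
  \Prob(e_{n+1}\in\calR)\ \ge\ \frac{q}{n+1}\ \ge\ 1-\alpha .
\]
\end{theorem}
\deferred

The theorem is equivalent to a count. Fix $n+1$ vectors, and let $c$ of them
lie in the region built from the other $n$. Listing the vectors in uniformly
random order gives an exchangeable sample with coverage $c/(n+1)$. Any proof
of coverage $1-\alpha$ therefore shows that $c\ge q$. The classical proof does
so by pointing to the $q$ vectors of smallest score, which leaves little to
remove.

\subsection{Ordering the base vectors}
\label{sec:chain}

The next lemma is all that we need to know about how the base vector depends
on the candidate residual.

\begin{lemma}[Chain of base vectors]\label{lem:chain}
The coordinate $b^{(k)}(x)$ is non-decreasing in $x^{(k)}$. It equals $L_k$ if
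$x^{(k)}=0$ and $U_k$ if $x^{(k)}\ge U_k$. Consequently, with
$S=\{k:x^{(k)}>U_k\}$,
\begin{equation}\label{eq:chain}
  L\preceq b_S\preceq b(x)\preceq U .
\end{equation}
\end{lemma}
\deferred

\subsection{Nested valid regions}
\label{sec:nested}

The base vector appears on both sides of the inequality
$\sigma(x;b(x))\le\lambda(b(x))$. Raising it on the left or lowering it on the
right weakens the inequality. By~\eqref{eq:chain}, the pairs $(U,b_S)$ and
$(U,L)$ give larger regions, and the pair $(L,U)$ gives a smaller one. This
yields Propositions~10--12 of \citet{rousseau2026}.

\begin{theorem}[Nested valid regions]\label{thm:nested}
For every calibration set,
\[
  \calI\subseteq\calR\subseteq\calT\cap\calO ,
\]
and $\calT\subseteq\calO$ whenever $\lambda(L)\ge1$. For exchangeable
$e_1,\ldots,e_{n+1}$, each of $\calR$, $\calT$ and $\calO$ contains $e_{n+1}$
with probability at least $1-\alpha$.
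\end{theorem}
\deferred

Neither $L$ nor $U$ is assumed positive. This case occurs in practice:
\citet[Section~5.2]{rousseau2026} report under-coverage of the staircase on a
dataset with some $U_k=0$. The regions of Definition~\ref{def:explicit} keep
their guarantee in that situation, although a threshold may be infinite and
the region unbounded.

\subsection{Shape of the exact region}
\label{sec:structure}

In each coordinate, the ratio $x^{(k)}/b^{(k)}(x)$ is itself an order
statistic. Hence~\eqref{eq:M} also gives Proposition~9 of
\citet{rousseau2026}.

\begin{proposition}[Downward-closedness]\label{prop:down}
If $x\in\calR$ and $0\preceq y\preceq x$, then $y\in\calR$.
\end{proposition}
\deferred

As a by-product, the $d$ singletons among the $2^d$ sets $S$ determine the
best rectangular bound on $\calR$. The condition $m\le q$ below holds for the
recommended choice $\gamma=1-\alpha$ whenever $2\le q\le n$.

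\begin{corollary}[Smallest enclosing rectangle]\label{cor:hull}
Suppose that $m\le q\le n$ and that all $L_k>0$. Put
$h_k=\lambda(b_{\{k\}})\,U_k$ and $\calH=\prod_k[0,h_k]$. Then
\[
  \calR\subseteq\calT\subseteq\calH\subseteq\calO ,
\]
and every axis-aligned rectangle that contains $\calR$ contains $\calH$.
\end{corollary}
\deferred

%% ==========================================================================
\section{Comparison and Examples}
\label{sec:comparison}
%% ==========================================================================

\subsection{Comparison of the proofs}

Table~\ref{tab:comparison} lists what each proof relies on. The main saving is
the staircase, where a definition and four intermediate results give way to
one inequality, $b_S\preceq b(x)$. The cell analysis also describes $\calR$
within each cell. That description has its own interest, but we neither use
nor reprove it.

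\begin{table}[htbp]
  \centering\small
  \begin{tabular}{p{0.22\linewidth}p{0.40\linewidth}p{0.27\linewidth}}
    \toprule
    Statement & \citet{rousseau2026} & This note\\
    \midrule
    Coverage of $\calR$ & Uniform rank; ties not treated
      & Classical count\\[3pt]
    $\calR\subseteq\calT$ & Cells (Def.~4), cell scores (Lemma~5), corner
      cells (Prop.~6), mixed cells (Prop.~7), interpolation (Prop.~8), then
      two cases & $b_S\preceq b(x)\preceq U$\\[3pt]
    $\calI\subseteq\calR\subseteq\calO$ & $L\preceq b(x)\preceq U$
      & The same\\[3pt]
    Downward-closedness & Three branches of a clamp
      & Property~\eqref{eq:M}\\[3pt]
    Zero scales & Excluded & Allowed\\
    \bottomrule
  \end{tabular}
  \caption{Ingredients of the two analyses.}
  \label{tab:comparison}
\end{table}

\subsection{Examples}
\label{sec:examples}

\paragraph{Ties.}
Take $n=d=m=2$ and the pooled residuals $(1,2)$, $(2,1)$, $(3,3)$. The base
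vector is $(2,2)$ and the scores are $1$, $1$, $3/2$. The first two scores
remain exactly $1$ under small perturbations, because each of those residuals
supplies one coordinate of the base vector. For independent residuals with a
common positive density, the smallest score is thus tied with positive
probability.

\paragraph{Regions.}
Take $n=4$, $m=3$ and $\alpha=1/5$, so that $q=4$, with calibration residuals
$(1,1)$, $(2,4)$, $(4,2)$, $(12,8)$. Then $L=(2,2)$, $U=(4,4)$ and
$\lambda(b)=\max(12/b^{(1)},8/b^{(2)})$. This gives $\calI=[0,6]^2$,
$\calO=[0,24]^2$ and
\[
  \calT=\bigl([0,16]\times[0,4]\bigr)\cup[0,12]^2\cup
        \bigl([0,4]\times[0,24]\bigr).
\]
The rectangle $\calH=[0,16]\times[0,24]$ is strictly smaller than $\calO$.

%% ==========================================================================
\section{Conclusion}
\label{sec:conclusion}
%% ==========================================================================

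The guarantees of the scaling-score method follow from the classical conformal
count and the monotonicity of order statistics. The count gives the coverage
of the exact region, and we have left it as it is. Monotonicity gives the
inclusions and downward-closedness, with no partition of the error space and
no positivity assumption. When the scales are positive and $m\le q\le n$, it
also shows that $d$ thresholds determine the smallest rectangle around the
exact region.

%% ==========================================================================
\appendix
\section{Proofs}
\label{app:proofs}
%% ==========================================================================

\begin{proof}[Proof of Theorem~\ref{thm:validity}]
Put $b=b(e_{n+1})$, $s_i=\sigma(e_i;b)$ and $t=Q_q(s_1,\ldots,s_{n+1})$.
Raising $s_{n+1}$ to $\infty$ gives $t\le\lambda(b)$ by~\eqref{eq:M}, so
$s_{n+1}\le t$ implies $e_{n+1}\in\calR$. Swapping $e_i$ with $e_{n+1}$
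preserves $b$, $t$ and the joint law, and swaps $s_i$ with $s_{n+1}$. The
$n+1$ events $\{s_i\le t\}$ are therefore equally likely. At least $q$ of them
always occur, so
\[
  (n+1)\,\Prob(e_{n+1}\in\calR)\ \ge\ \sum_{i=1}^{n+1}\Prob(s_i\le t)\ \ge\ q.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Monotonicity is~\eqref{eq:M}. Inserting $0$ at the front of the sorted
calibration values moves each of them up one place, so the $m$-th entry
becomes $L_k$. Inserting a value at least $U_k$ leaves the first $m$ entries
unchanged, so the $m$-th entry stays $U_k$. Hence $L_k\le b^{(k)}(x)\le U_k$
for all $k$, and $b^{(k)}(x)=U_k$ for $k\in S$. This is~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nested}]
The score $\sigma(x;b)$ is non-increasing in $b$, and by~\eqref{eq:M} so is
$\lambda(b)$. Let $x\in\calR$ and $S=\{k:x^{(k)}>U_k\}$. By~\eqref{eq:chain},
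\[
  \sigma(x;U)\le\sigma(x;b(x))\le\lambda(b(x))\le\lambda(b_S)\le\lambda(L).
\]
The first and last terms give $x\in\calO$. The first and fourth give
$x\in\calT_S$, because $x^{(k)}\le U_k$ for $k\notin S$. Next, if $x\in\calI$,
then~\eqref{eq:chain} gives
\[
  \sigma(x;b(x))\le\sigma(x;L)\le\lambda(U)\le\lambda(b(x)),
\]
so $x\in\calR$. Finally, for any $S\subseteq[d]$, each $x\in\calT_S$ has
$\sigma(x;U)\le\max(1,\lambda(b_S))\le\max(1,\lambda(L))$. Thus
$\calT\subseteq\calO$ when $\lambda(L)\ge1$. The coverage claims follow from
Theorem~\ref{thm:validity} and $\calR\subseteq\calT\cap\calO$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:down}]
The map $c\mapsto x^{(k)}/c$ is non-increasing, so $x^{(k)}/b^{(k)}(x)$ is the
$m$-th largest of
\[
  x^{(k)}/e_1^{(k)},\ \ldots,\ x^{(k)}/e_n^{(k)},\ x^{(k)}/x^{(k)} .
\]
Each entry is non-decreasing in $x^{(k)}$, the last being the indicator of
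$x^{(k)}>0$. By~\eqref{eq:M}, $\sigma(x;b(x))$ is non-decreasing in $x$. Also
$b(y)\preceq b(x)$ by Lemma~\ref{lem:chain}, and $\lambda$ is non-increasing.
Therefore
\[
  \sigma(y;b(y))\le\sigma(x;b(x))\le\lambda(b(x))\le\lambda(b(y)).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
The thresholds $\lambda(b_S)$ are finite because $q\le n$ and all $L_k>0$.
Since $\sigma(e_i;b_{\{k\}})\ge e_i^{(k)}/U_k$ and $q\ge m$,
property~\eqref{eq:M} gives
\[
  h_k\ \ge\ Q_q\bigl(e_1^{(k)},\ldots,e_n^{(k)}\bigr)\ \ge\ U_k .
\]
For $k\in S$ we have $L\preceq b_{\{k\}}\preceq b_S$, and so
$\lambda(b_S)U_k\le h_k\le\lambda(L)U_k$. These bounds give
$\calT\subseteq\calH\subseteq\calO$, and $\calR\subseteq\calT$ is part of
Theorem~\ref{thm:nested}.

For minimality, let $x$ have $k$-th coordinate $h_k$ and all other coordinates
zero. As $h_k\ge U_k$, Lemma~\ref{lem:chain} gives $b(x)=b_{\{k\}}$. Then
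$\sigma(x;b(x))=h_k/U_k=\lambda(b(x))$, so $x\in\calR$. The origin has score
$0$ and also lies in $\calR$. The $k$-th side of any axis-aligned rectangle
containing $\calR$ therefore contains $[0,h_k]$.
\end{proof}

\end{document}
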